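# Robust Classification Can Be Hard Even When P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

Degwekar, Nakkiran and Vaikuntanathan constructed efficiently samplable two-class tasks that have a robust classifier but no efficient one. Their constructions use cryptography, and they proved that cryptography is necessary when a single efficient adversary defeats every classifier. We ask how much hardness is necessary without this condition.

First, we give an oracle relative to which P = NP and such a task still exists. The task lives on $\{0,1\}^m$ with ordinary Hamming distance. An inefficient classifier tolerates $\Omega(m)$ bit flips with error $2^{-m^{1-o(1)}}$. At a radius smaller by a constant factor, every polynomial-size classifier has robust accuracy at most $1/2+\mathrm{negl}$.

Second, in the same world, adversarial examples can be found by querying the classifier, in time polynomial in its size. So no relativizing win-win theorem for such adversaries can conclude that one-way functions exist, or even that P ≠ NP.

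Third, the error bound is nearly optimal. If P = NP and some classifier has robust error $2^{-\Omega(m)}$, then so does an efficient one.

## 1 Introduction

A classification task is a pair of distributions $D_0,D_1$ on $\{0,1\}^m$. The robust accuracy of a classifier $\mathsf R$ at radius $\varepsilon$ is
$$\mathrm{acc}_\varepsilon(\mathsf R)=\Pr_{b\gets\{0,1\},\;x\gets D_b}\big[\mathsf R(y)=b\text{ for all }y\in B(x,\varepsilon)\big],$$
where $B(x,\varepsilon)$ is the Hamming ball. Its robust error is $1-\mathrm{acc}_\varepsilon(\mathsf R)$.

Building on [BPR18, BLPR18], Degwekar, Nakkiran and Vaikuntanathan [DNV19], henceforth DNV, sort tasks into five worlds. Our subject is their **World 2**, where some classifier has robust accuracy $0.99$ but no efficient classifier does. If the data may be hard to generate, a random function already gives such a task. For efficiently samplable data, DNV use one-way permutations or the hardness of noisy decoding. Their win-win theorem explains why: hardness against a *universal* efficient adversary, which never sees the classifier, implies one-way functions.

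*How much hardness does a samplable task in World 2 need in general?*

The natural guess is that it needs at least P ≠ NP. Suppose that P = NP. With no adversary, approximate counting gives a nearly optimal classifier. The same holds against any fixed efficient universal adversary. If the task has a *perfectly* robust classifier, we can even handle all perturbations, by asking whether the input is within distance $\varepsilon$ of the support of $D_0$. All that seems to remain is to allow the robust classifier a small error.

We show that this last step fails relative to an oracle. Deciding which few samples to give up on can be harder than every level of the polynomial hierarchy.

Our lower bound is a relativized one, and we do not derive it from an unrelativized assumption such as P ≠ PSPACE. The task itself uses the oracle in a limited way. Its sampler reads a few bits of a random function, and the distance between points does not involve the oracle.

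## 2 Our Results

### 2.1 Existence (World 2)

**Theorem 2.1 (Informal).** *There is a constant $c>0$ and an oracle relative to which P = NP and some samplable task on $\{0,1\}^m$ has the following properties at a radius $\varepsilon\ge m/8$: (1) a linear threshold classifies unperturbed samples perfectly, (2) an inefficient classifier has robust error $2^{-m^{1-o(1)}}$ at radius $(1+c)\varepsilon$, and (3) every polynomial-size classifier has robust accuracy at most $1/2+\mathrm{negl}$ at radius $\varepsilon$.*

The oracle is a random function together with a solver for NP. It follows that, relative to a random oracle alone, the task has no non-trivial robust classifier in PH/poly.

### 2.2 A Limit on Win-Win Results

DNV ask whether cryptography still follows when the adversary has oracle access to the classifier and must cause an error with probability $0.4$. We consider adversaries that may run longer than the classifier they attack.

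**Theorem 2.2 (Informal).** *For the task and oracle of Theorem 2.1, there is one adversary that, given oracle access to any classifier of polynomial size $S$, runs in time $\mathrm{poly}(m,S)$ and causes an error with probability at least $0.49$.*

### 2.3 A Converse

**Theorem 2.3 (Informal).** *Suppose that a samplable task has a classifier with robust error $\alpha$, and fix $\delta>0$. If P = NP, an efficient classifier has robust error at most $2^{\delta m}\alpha+2^{-m}$. If P = PSPACE, this improves to $(2+\delta)\alpha+2^{-m}$. Both statements relativize.*

Thus the error in Theorem 2.1 cannot be lowered to $2^{-\Omega(m)}$, and NP cannot be replaced by PSPACE.

### 2.4 Related Work

**Optimal robust classifiers.** The optimal two-class robust error is the value of a transport problem [BCM19, PJ20], and its dual is bipartite vertex cover. Theorem 2.3 adapts the standard parallel primal-dual algorithm for vertex cover; see [KMW16]. The distributed lower bounds in that work suggested to us that many rounds might be necessary here too. However, we cannot simply write a hard graph into the oracle, since Hamming distance does not consult the oracle.

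**Complexity theory.** We rely on the average-case depth hierarchy theorem of Rossman, Servedio and Tan [RST15]. The idea of certifying negative instances by counting positive ones comes from Feigenbaum and Fortnow [FF93]. Adding a recursive NP solver to a random oracle goes back to [BGS75] and is used in this form in [AIK22, KQST23]. Our encoding of local tests as distances is in the style of [ARW17, Rub18].

**Hardness of robust classification.** The closest works are [BPR18, BLPR18, Nak19, DNV19]. The lower bound of [BPR18] is for statistical query learners. The average-case construction of [Nak19, DNV19] is not efficiently samplable. The samplable constructions of [BLPR18, DNV19] use cryptographic assumptions. More recently, [GTNP25] showed that transferable attacks also imply cryptography. Every earlier samplable example that we know to be hard for general efficient classifiers rests on an assumption that implies P ≠ NP.

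## 3 Our Techniques

**A distribution that only looks like $D_0$.** If two samples of opposite classes are within distance $2\varepsilon$, no classifier is robust at both. We arrange that typical samples of $D_0$ and $D_1$ are never this close. We also construct a distribution $D_0^*$ that can be coupled with $D_1$ at distance $2\varepsilon$. A good robust classifier must then distinguish $D_0$ from $D_0^*$, and we make this impossible at every fixed level of the hierarchy.

**Negation by counting.** We define *items* of levels $0,\dots,k$, about half of which are true at each level. An item is true if one of its many tuples of lower-level items is entirely false. A nondeterministic verifier can guess this tuple, but it cannot check that the entries are false.

Counting gets around this. A typical list of random items is about half true. Once half of the list has been shown true, nearly all of the rest must be false. These false items then serve as witnesses for half of a list at the next level. Continuing upward, we certify that nearly all of the top list is true, which is not typical.

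**Two classes suffice.** One class receives the lists at even levels, and the other receives those at odd levels. Neighboring lists are strongly correlated in the coupling. But the true and false halves of a list are independent, so lists two levels apart are independent. Each class therefore sees uniformly random lists, except that the top list is entirely true. Detecting this requires about $k$ alternations, and we let $k$ grow with the input length.

**From witnesses to distances.** The relation between the two samples is an NP relation with no oracle. We turn it into a gap in Hamming distance by sharing a PCP between the samples.

## 4 Definitions

Logarithms are base two, and asymptotic statements are for large $n$. We write $\mathrm{dist}$ for Hamming distance.

### 4.1 Robust Classification

A task is indexed by $n$ and has dimension $n\le m\le\mathrm{poly}(n)$ and an efficiently computable integer radius $\varepsilon$. It is *samplable* if a polynomial-time algorithm samples $D_b$ on input $(1^n,b)$. Classifiers are deterministic. Let
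$$G_b(\mathsf R)=\{x:\mathsf R(y)=b\text{ for all }y\in B(x,\varepsilon)\},$$
so that $2\,\mathrm{acc}_\varepsilon(\mathsf R)=D_0(G_0)+D_1(G_1)$. Balls whose centers are within distance $2\varepsilon$ intersect. Hence
$$x\in G_0(\mathsf R),\ x'\in G_1(\mathsf R)\quad\Longrightarrow\quad \mathrm{dist}(x,x')>2\varepsilon. \tag{1}$$

### 4.2 Circuits and Proofs

**Definition 4.1 (Shallow).** A family of Boolean functions is *shallow* if its members have AND/OR/NOT circuits of depth $O(1)$ and size $2^{\mathrm{poly}(n)}$, with the same bounds throughout the family.

The inputs to these circuits will be the bits of an oracle. We use three known results.

**Theorem 4.2 (Approximate Counting [Sto83, AB84]).**

1. *Relative to any oracle, if P = NP, then every #P function can be approximated within a factor $1.1$ in deterministic polynomial time.*
2. *For any $\theta$ and any $\gamma\ge1/\mathrm{poly}(n)$, there is a shallow function on $2^{\mathrm{poly}(n)}$ bits that accepts when the fraction of ones is at least $\theta+\gamma$ and rejects when it is at most $\theta$.*

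The formula $\mathsf{Sipser}_d$ of [RST15, Section 6], with parameter $q$, is read-once and has $d$ alternating layers. Its bottom gates are ANDs of fan-in $q$. Its middle gates have fan-in $w=\lfloor q2^q\ln2\rfloor$, and its root has a fan-in $w_0=(1+o(1))2^q\ln 2$.

**Theorem 4.3 ([RST15, Theorem 1]).** *Let $V$ be the number of variables of $\mathsf{Sipser}_d$, where $2\le d\le c_0\sqrt{\log V}/\log\log V$ for an absolute constant $c_0>0$. A circuit of depth at most $d-1$ and size at most $2^{V^{1/(6(d-1))}}$ agrees with $\mathsf{Sipser}_d$ on at most a $1/2+V^{-\Omega(1/d)}$ fraction of inputs.*

**Theorem 4.4 (PCPs of Proximity [BGHSV06, DR06]).** *For every $\delta>0$ there are a constant $Q$ and a polynomial-time algorithm that maps a circuit $C$ to a list of constraints, each reading $Q$ bits of an input $x$ and a proof $\Pi$. If $C(x)=1$, some $\Pi$ satisfies all constraints. If $x$ has relative distance at least $\delta$ from every accepted input, every $\Pi$ violates at least half of them.*

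## 5 A Hierarchy of Items from a Random Function

Set
$$q=\lceil\log^2n\rceil,\qquad k=2\lceil\log\log n\rceil,$$
and let $g$ be an efficiently computed integer in $[2^q\ln2,\;2^q\ln2+2]$. Note that $q^{O(k)}=n^{o(1)}$ and $\mathrm{poly}(n)=2^{o(q)}$. In particular, a bound of the form $2^{-\Omega(q)}$ is negligible and absorbs polynomial factors.

### 5.1 The Formula

Let $\Phi_0$ be a variable. Let $\Phi_j$ be an OR of $g$ gates, each a NOR of $q$ copies of $\Phi_{j-1}$, all on disjoint variables. Let $\pi_j$ be its acceptance probability on a uniform input.

**Lemma 5.1.** *We have $\pi_j=1/2\pm2^{-\Omega(q)}$ for all $j\le k$. Moreover, every shallow $C$ satisfies $|\mathbb E[C\cdot(\Phi_k-\pi_k)]|\le2^{-\Omega(q)}$.*

*Proof.* We compare $\Phi_k$ with $\mathsf{Sipser}_{k+1}$. Let $N_1=N_1'$ be a NOR of $q$ variables. Let $N_{j+1}$ be a NOR of $w$ copies of $N_j$, and let $N'_{j+1}$ be a NOR of $qg$ copies of $N_j'$. Here $w\le qg\le w+3q$. Merging adjacent gates shows that $\Phi_j$ is an OR of $g$ copies of $N_j'$. Up to negating the inputs and the output, $\mathsf{Sipser}_{k+1}$ is the OR $\Psi$ of $w_0$ copies of $N_k$.

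Write the acceptance probability of $N_j$, or of $N'_j$, as $\rho_j=2^{-q}(1+e_j)$, so that $e_1=0$. With $W$ the relevant fan-in, $\rho_{j+1}=(1-\rho_j)^W$. As long as $|e_j|\le q^{-2}$,
$$-\ln\rho_{j+1}=q\ln2\,\big(1+e_j+O(2^{-q})\big),\qquad\text{so}\qquad |e_{j+1}|=O(q|e_j|+q2^{-q}).$$
By induction, $|e_j|\le q^{O(k)}2^{-q}$. Hence $\pi_j=1-(1-\rho_j)^g=1/2\pm2^{-\Omega(q)}$ for $j\ge1$, while $\pi_0=1/2$.

Since $V\ge2^{qk}$, Theorem 4.3 applies to circuits of depth $k$ and size $2^{2^{q/6}}$. For large $n$ this includes any shallow $C$ and its negation. So $C$ agrees with $\Psi$ with probability $1/2\pm2^{-\Omega(q)}$. Taking $C$ constant gives $(1-\rho_k)^{w_0}=1/2\pm2^{-\Omega(q)}$, and therefore $|w_0-g|\le2^q\cdot2^{-\Omega(q)}$.

View $N_j$ as the subformula of $N'_j$ that keeps the first $w$ children of each gate above the bottom layer. Let $\delta_j=\Pr[N_j\ne N_j']$, so that $\delta_1=0$. For a disagreement at height $j+1$, either a shared child must disagree or an extra child must be true. In addition, all the other children in one of the two formulas must be false. This is independent of the chosen child and has probability $O(2^{-q})$. Thus
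$$\delta_{j+1}\le O(2^{-q})\big(w\delta_j+O(q2^{-q})\big)=O(q\delta_j+q2^{-2q}),$$
and $\delta_k\le q^{O(k)}2^{-2q}$. It follows that
$$\Pr[\Phi_k\neq\Psi]\le g\delta_k+|w_0-g|\,2^{1-q}=2^{-\Omega(q)}.$$
So $C$ agrees with $\Phi_k$ with probability $1/2\pm2^{-\Omega(q)}$. This probability equals $1-\mathbb E C-\pi_k+2\mathbb E[C\Phi_k]$, which gives the claim. ∎

### 5.2 Items

Let $X_0$ be the field with $2^{q^2}$ elements, and let $\lambda_i\in X_0$ be the binary expansion of $i\in[g]$. The *items of level $j$* form the vector space $X_j=X_{j-1}^q\times X_{j-1}^q$. An item $z=(z^0,z^1)$ has $g$ *tuples*,
$$z[i]=z^0+\lambda_iz^1\in X_{j-1}^q .$$
Every item of level at most $k$ has $q^{O(k)}$ bits.

Let $F:X_0\to\{0,1\}$ be uniformly random. An item $z\in X_0$ is *true* if $F(z)=1$. A tuple is a *witness* if all its entries are false. An item of positive level is *true* if one of its tuples is a witness. Unfolding the definition, the truth of $z\in X_j$ is the value of $\Phi_j$ when each leaf reads $F$ at an address determined by $z$.

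For uniform $z$, the $qg$ entries of its tuples are uniform and pairwise independent. Now take at most $2^{O(q)}$ pairwise independent uniform items. Any two distinct leaves below them have independent uniform addresses, as one sees at the point where their paths separate. There are $2^{O(qk)}$ leaves in total, so
$$\Pr[\text{two leaves have the same address}]\le\kappa:=2^{-q^2/2}. \tag{2}$$
When the addresses are distinct, the leaves read independent uniform bits.

**Lemma 5.2 (Regularity).** *For some $\eta=2^{-\Omega(q)}$, with probability at least $1-\eta$ the function $F$ is* regular*, meaning that:*

1. *For every $j\le k$, the fraction $p_j$ of true items in $X_j$ is $1/2\pm\eta$.*
2. *For every $1\le j\le k$, the first witness of a uniform true item of $X_j$ is within statistical distance $\eta$ of $q$ independent uniform false items of $X_{j-1}$.*

*Proof.* Applying (2) to one item and to two independent items gives $\mathbb E p_j=\pi_j\pm\kappa$ and $\mathbb E p_j^2=\pi_j^2\pm\kappa$. Thus $\mathbb E(p_j-\pi_j)^2\le3\kappa$. Part 1 follows from Markov's inequality and Lemma 5.1.

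For Part 2, let $y\in X_{j-1}^q$ and define
$$h_i(y)=\Pr_z\big[\text{none of }z[1],\dots,z[i-1]\text{ is a witness}\ \big|\ z[i]=y\big],\qquad h=\sum_{i=1}^g h_i.$$
Each $z[i]$ is uniform. So the first witness is distributed over the all-false tuples $y$ with probability proportional to $h(y)$. We show that $h$ is nearly constant.

Choose $y$ uniformly, and choose $z,z'$ independently subject to $z[i]=z'[i]=y$. The entries of the first $i-1$ tuples of $z$ and $z'$ are uniform and pairwise independent. Within one item this holds because the item is uniform. Across the two items it holds even given $y$, since $z[i']=y+(\lambda_{i'}-\lambda_i)z^1$ and the two directions are independent and uniform.

Let $\bar h_i=(1-(1-\pi_{j-1})^q)^{i-1}$. By (2),
$$\mathbb E_{F,y}\,h_i=\bar h_i\pm\kappa,\qquad \mathbb E_{F,y}\,h_i^2=\bar h_i^2\pm\kappa.$$
With $\bar h=\sum_i\bar h_i\ge1$, this gives $\mathbb E_{F,y}|h-\bar h|\le g\sqrt{3\kappa}$. By Markov's inequality, $\mathbb E_y|h/\bar h-1|\le2^{-\Omega(q^2)}$ for all but a $2^{-\Omega(q^2)}$ fraction of $F$. Under Part 1, the all-false tuples have density at least $3^{-q}$. So the bound $2^{-\Omega(q^2)}$ persists after conditioning on them, and it bounds the statistical distance. A union bound over $j$ completes the proof. ∎

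If $F$ is not regular, we let "a uniform true item" mean a uniform item.

**Lemma 5.3 (True Items Look Random).** *Let $t\le\mathrm{poly}(n)$, and let $T_{z_1,\dots,z_t}(F)$ be a shallow family indexed by $X_k^t$. Then*
$$\Big|\,\mathbb E_F\,\mathbb E_{z_i\text{ uniform}}\,T-\mathbb E_F\,\mathbb E_{z_i\text{ uniform true}}\,T\,\Big|\le2^{-\Omega(q)}.$$

*Proof.* We replace the items one at a time. In step $i$, the earlier items are true and the later ones are uniform. Generate each earlier item by drawing $q$ uniform candidates and keeping the first true one, or the last one if none is true. For regular $F$, this changes the distribution by $2^{-\Omega(q)}$.

Let $P(z_i)\in\{0,1\}$ be the truth value of $z_i$. For regular $F$, conditioning $z_i$ to be true changes the expectation of $T$ by
$$\mathbb E\big[T\cdot(P(z_i)/p_k-1)\big]=2\,\mathbb E\big[T\cdot(P(z_i)-\pi_k)\big]\pm2^{-\Omega(q)}.$$
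It suffices to bound the last expectation averaged over all $F$, since irregular functions contribute $O(\eta)$.

Fix $z_i$, the later items and all the candidates. These are independent of $F$. By (2), we may assume that their leaves have distinct addresses. Now fix $F$ outside the leaves of $z_i$. This determines which candidates are kept. On the remaining bits, $T$ is shallow and $P(z_i)$ is $\Phi_k$, so Lemma 5.1 applies. Summing over the $t$ steps proves the lemma. ∎

## 6 No Efficient Robust Classifier Exists

### 6.1 The Classification Task

**Lists.** Set $s=q^{k+3}$ and $a_j=8ks\,q^{k-j}$, so that $a_{j-1}=qa_j$. A *$j$-list* is a sequence of $L_j$ items of level $j$, where
$$L_j=2(a_j+s)\ \text{ for }j<k,\qquad L_k=a_k.$$
For $b\in\{0,1\}$, let $U_b$ consist of an independent uniform $j$-list for every $j\le k$ with $j\equiv b\pmod 2$. Each item $z$ of the $0$-list comes with the attached bit $F(z)$. Since $k$ is even, $U_0$ holds the $k$-list.

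Strings $u,v$ in the formats of $U_0,U_1$ together hold one list of each level. We call them *linked* if there are disjoint sets of positions $A_j,B_j\subseteq[L_j]$ of size $a_j$ for each $j<k$, such that, with $A_k=[L_k]$:

- Every position in $A_0$ has attached bit $1$.
- For $1\le j\le k$, the set $B_{j-1}$ can be partitioned into ordered groups of size $q$, one for each position of $A_j$. The items in each group form one of the tuples of the item at that position.

Being linked is an NP relation that does not use $F$. It has a certificate $\omega$ and a verifying circuit, both of size $q^{O(k)}$.

**Encoding.** Pad $u$ and $v$ to a common length of at least $|\omega|$. Let $\mathsf{Enc}$ be an efficient systematic binary code of relative distance $1/10$. Let $C$ accept exactly the strings $(\mathsf{Enc}(u),\mathsf{Enc}(v),\omega)$ in which $\omega$ certifies that $u,v$ are linked. Apply Theorem 4.4 with $\delta=1/30$, and list each constraint twice. This gives an even number $H=q^{O(k)}$ of constraints.

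For masks $r_0,r_1$ of length $|\omega|+|\Pi|$, consider the two shares
$$(\mathsf{Enc}(u),\,0,\,r_0)\qquad\text{and}\qquad(0,\,\mathsf{Enc}(v),\,r_1).$$
Their XOR is an assignment to the constraints. For a given constraint, let $\xi_0,\xi_1\in\{0,1\}^Q$ be the restrictions of the shares to the bits it reads. We give this constraint $2^{Q+1}$ coordinates:

- The string $E_0(u,r_0)$ holds the indicator vector of $\{\xi_0\}$, followed by $2^Q$ zeros.
- The string $E_1(v,r_1)$ holds the indicator vector of $\{\xi:\xi\oplus\xi_1\text{ satisfies the constraint}\}$, followed by its complement.

These pieces have weights $1$ and $2^Q$. Their distance is $2^Q-1$ if the constraint is satisfied and $2^Q+1$ otherwise. With $2\varepsilon_0=(2^Q-1)H$, we get
$$\mathrm{dist}\big(E_0(u,r_0),E_1(v,r_1)\big)=2\varepsilon_0+2\cdot\#\{\text{violated constraints}\}. \tag{3}$$
If $u,v$ are linked, some value of $r_0\oplus r_1$ makes the distance $2\varepsilon_0$. If they are not linked, every input accepted by $C$ differs from ours in one of the two codewords, and so in at least a $1/30$ fraction of its bits. The distance is then at least $2\varepsilon_0+H$ for all masks.

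**The task.** A sample of $D_b$ is the concatenation of $n$ independent strings $E_b(u,r)$, with $u\gets U_b$ and $r$ uniform. The dimension is $m=2^{Q+1}Hn=n^{1+o(1)}$, and the radius is $\varepsilon=n\varepsilon_0\ge m/8$. For each $n$ we use an independent random function $F=F_n$.

**The oracle.** The oracle $\mathcal O$ answers two kinds of queries. On $(0,1^n,z)$ it returns $F_n(z)$. On $(1,M,x,1^{t^2})$ with $t\ge2$, it reports whether the nondeterministic machine $M^{\mathcal O}$ accepts $x$ within $t$ steps. Such a computation makes queries of length at most $t$, so $\mathcal O$ is well defined by induction on length. Clearly $\mathrm P^{\mathcal O}=\mathrm{NP}^{\mathcal O}$, and the task is samplable relative to $\mathcal O$.

**Theorem 6.1.** *Let $c=2^{-Q-2}$. With probability one over $(F_n)$, the task has the following properties.*

1. *(Easy to Classify) A threshold on the Hamming weight has robust accuracy $1$ at every radius less than $\varepsilon$.*
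2. *(Robust Classifier Exists) For all large $n$, some classifier has robust error at most $2^{-n}=2^{-m^{1-o(1)}}$ on each class at radius $(1+c)\varepsilon$.*
3. *(No Efficient Robust Classifier Exists) For every polynomial $p$ and all large $n$, every circuit $\mathsf R$ of size $p(n)$ with $\mathcal O$-gates has $\mathrm{acc}_\varepsilon(\mathsf R)\le1/2+1/p(n)$.*

Part 1 holds because samples of the two classes have weights exactly $nH$ and $nH+2\varepsilon$. We prove the other parts in turn.

### 6.2 Existence of a Robust Classifier

For $j<k$, call a $j$-list *typical* if its number of true items lies in $[a_j,a_j+2s]$. Call a $k$-list typical if at most $2a_k/3$ of its items are true. A string in the support of $U_b$ is typical if all its lists are.

Suppose that $F$ is regular. For $j<k$, the expected number of true items in a uniform list is $a_j+s\pm o(1)$, and $L_j\le32ksq^k$. By Hoeffding's inequality,
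$$\Pr[\text{a uniform $j$-list is not typical}]\le2e^{-s^2/(2L_j)}\le2e^{-q^3/(64k)}\le2^{-q}. \tag{4}$$
The bound $2^{-q}$ also holds for $j=k$, where the failure probability is $e^{-\Omega(a_k)}$.

**Lemma 6.2.** *Two typical strings are never linked.*

*Proof.* Suppose they are linked, and let $f_j$ be the number of false items at the positions $A_j$. The attached bits are correct, so $f_0=0$.

For $j<k$, the $j$-list has at most $a_j+2s$ true items, and $a_j-f_j$ of them lie in $A_j$. So $B_j$ holds at most $f_j+2s$ true items. The group assigned to a false item of $A_{j+1}$ is not a witness, and hence contains a true item of $B_j$. The groups are disjoint, so $f_{j+1}\le f_j+2s$.

Therefore $f_k\le2ks=a_k/4$. At least $3a_k/4$ items of the $k$-list are true, which contradicts its typicality. ∎

*Proof of Theorem 6.1, Part 2.* By Lemma 5.2 and the Borel–Cantelli lemma, $F_n$ is almost surely regular for all large $n$. Call a sample *good* if it is generated from $n$ strings of which at least $3n/4$ are typical. By (4), a sample fails to be good with probability at most $2^n\big((k+1)2^{-q}\big)^{n/4}\le2^{-n}$.

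Take good samples of opposite classes. In at least $n/2$ of the $n$ places, both strings are typical and therefore not linked. By (3), the samples are at distance at least $2\varepsilon+nH/2>2(1+c)\varepsilon$. So we can give the ball of radius $(1+c)\varepsilon$ around every good sample the label of that sample, with no conflict. ∎

### 6.3 Hardness of Robust Classification

Let $U_0^*$ be $U_0$ with its $k$-list replaced by $a_k$ independent uniform true items. Define $D_0^*$ from $U_0^*$ in the same way that $D_0$ is defined from $U_0$.

**Lemma 6.3 (Coupling).** *If $F$ is regular, there is a coupling of $x\gets D_0^*$ and $x'\gets D_1$ in which $\mathrm{dist}(x,x')=2\varepsilon$ with probability $1-2^{-\Omega(q)}$.*

*Proof.* We first couple $U_0^*$ and $U_1$. Let $\mathbf A_j$ be a sequence of $a_j$ independent uniform true items of level $j$. For $j<k$, let $\mathbf B_j$ be a sequence of $a_j$ independent uniform false items of level $j$.

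By regularity, we can couple $\mathbf A_j$ with $\mathbf B_{j-1}$ so that $\mathbf B_{j-1}$ is the sequence of first witnesses of $\mathbf A_j$, except with probability $a_j\eta$. Call this pair $Z_j$, and let $Z_0=\mathbf A_0$. Draw $Z_0,\dots,Z_k$ independently.

The $k$-list is $\mathbf A_k$. For $j<k$, build the $j$-list as follows, using fresh randomness.

1. Draw $t_j\gets\mathrm{Bin}(L_j,p_j)$.
2. If $t_j\in[a_j,a_j+2s]$, start with $\mathbf A_j$ and $\mathbf B_j$. Otherwise start with no items.
3. Add independent uniform true items and independent uniform false items until there are $t_j$ true and $L_j-t_j$ false ones. Shuffle the result.

The sequences $\mathbf A_j$ and $\mathbf B_j$ belong to $Z_j$ and $Z_{j+1}$, so they are independent. Hence the $j$-list is exactly uniform. Moreover, lists whose levels have the same parity use disjoint sets of the variables $Z_i$, so they are mutually independent. The even lists therefore have distribution $U_0^*$, and the odd lists have distribution $U_1$.

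If every coupling $Z_j$ succeeds and every $t_j$ is in range, the resulting strings $u,v$ are linked: take $A_j,B_j$ to be the positions of $\mathbf A_j,\mathbf B_j$. By (4), this fails with probability at most $\eta\sum_ja_j+k2^{-q}=2^{-\Omega(q)}$.

For linked $u,v$, let $\tau(u,v)$ be a value of $r_0\oplus r_1$ that satisfies all constraints. Otherwise let $\tau(u,v)=0$. Choose $r_0$ uniformly and set $r_1=r_0\oplus\tau(u,v)$. Each mask is uniform and independent of $(u,v)$. Taking $n$ independent copies and applying (3) proves the lemma. ∎

A classifier $\mathsf R^F$ that depends on $F$ is *shallow* if the family of functions $F\mapsto\mathsf R^F(y)$ is shallow.

**Lemma 6.4.** *Every shallow classifier satisfies $\mathbb E_F\,\mathrm{acc}_\varepsilon(\mathsf R^F)\le1/2+2^{-\Omega(q)}$.*

*Proof.* Write $G_b=G_b(\mathsf R^F)$. By (1) and Lemmas 5.2 and 6.3,
$$\mathbb E_F\big[D_0^*(G_0)+D_1(G_1)\big]\le1+2^{-\Omega(q)}.$$

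Fix all the items and masks of a class-$0$ sample $x$. The event $x\in G_0$ is then a shallow function of $F$. Indeed, it is an OR over the $2^{\mathrm{poly}(n)}$ possible values of the attached bits. Each term checks those bits and checks that $\mathsf R^F$ is zero on the resulting ball.

Now fix only the masks and the items in the lists of levels below $k$. Apply Lemma 5.3 to the $na_k$ items of level $k$, and average over the fixed choices. This gives
$$\mathbb E_F\big[D_0(G_0)-D_0^*(G_0)\big]\le2^{-\Omega(q)}.$$
Adding the two inequalities proves the lemma. ∎

*Proof of Theorem 6.1, Part 3.* Fix $p$ and $n$, and condition on all $F_{n'}$ with $n'\ne n$.

For every constant $i$, the answers of $\mathcal O$ to queries of length less than $n^{2^i}$ are shallow functions of $F_n$. For $i=0$ they do not depend on $F_n$. For $i>0$, each answer is a constant, a bit of $F_n$, or a DNF of size $2^{\mathrm{poly}(n)}$ in answers to queries of length less than $n^{2^{i-1}}$. The depth and size bounds do not depend on the conditioning.

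Enumerate the $2^{\mathrm{poly}(n)}$ oracle circuits of size $p(n)$ as $\mathsf R_1,\mathsf R_2,\dots$. On any input, each is a DNF of size $2^{\mathrm{poly}(n)}$ in the oracle's answers, so these classifiers form a shallow family. It remains to handle the fact that the best circuit may depend on $F_n$.

Let $\gamma=1/p(n)$. The accuracy of $\mathsf R_i$ is an average of $2^{\mathrm{poly}(n)}$ shallow bits, one for each label and choice of the sampler's coins. By Theorem 4.2, there is a shallow test that passes $\mathsf R_i$ if its accuracy is at least $1/2+\gamma$, and fails it if its accuracy is at most $1/2+\gamma/2$. Let $\mathsf R^*$ be the first circuit that passes, or the constant classifier if none does. Then $\mathsf R^*$ is shallow, and
$$\mathbb E_{F_n}\mathrm{acc}_\varepsilon(\mathsf R^*)\ \ge\ \frac12+\frac\gamma2\,\Pr_{F_n}\big[\exists i:\ \mathrm{acc}_\varepsilon(\mathsf R_i)\ge\tfrac12+\gamma\big].$$
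By Lemma 6.4, the probability on the right is $2^{-\Omega(q)}=n^{-\Omega(\log n)}$, which is summable in $n$. The Borel–Cantelli lemma and a countable union over polynomial bounds $p$ finish the proof. ∎

## 7 Finding Adversarial Examples

Fix an oracle for which Theorem 6.1 holds. All algorithms and circuits in this section may use it. We combine the theorem with the halving algorithm, as implemented with an NP oracle in [BCGKT96]. Atserias [Ats06] used this learning algorithm to find the errors of a black-box circuit for SAT.

**Theorem 7.1.** *There is an algorithm $\mathsf P$ such that, for all polynomially bounded $S$ and $1/\gamma$, all large $n$, and every classifier $\mathsf R$ of size $S$, the algorithm $\mathsf P^{\mathsf R}(x,S,\gamma)$ runs in time $\mathrm{poly}(n,S,1/\gamma)$ and outputs $y\in B(x,\varepsilon)$ with*
$$\Pr_{b,\;x\gets D_b}[\mathsf R(y)\ne b]\ge1/2-\gamma.$$

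*Proof.* The adversary records some values of $\mathsf R$. Let $\mathcal V$ be the set of descriptions of size-$S$ circuits consistent with this record. Let $\mathsf M(y)$ be the label with the larger approximate count of supporters in $\mathcal V$. Since P = NP, Theorem 4.2 makes $\mathsf M$ deterministic and efficient. At least a third of $\mathcal V$ agrees with $\mathsf M$ at each point.

A *round* on a sample $x$ goes as follows.

1. Read the label $b$ from the weight of $x$.
2. Using P = NP, search for $y\in B(x,\varepsilon)$ with $\mathsf M(y)\ne b$. If there is none, output $x$.
3. Otherwise query $\mathsf R(y)$ and output $y$. If $\mathsf R(y)\ne\mathsf M(y)$, record this value and call the round an *update*.

An update removes at least a third of $\mathcal V$ and never removes $\mathsf R$. So there are at most $K=\mathrm{poly}(n,S)$ updates, and every $\mathsf M$ that arises has a circuit of one fixed polynomial size.

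The adversary chooses $t$ uniformly from $\{0,\dots,\lceil2K/\gamma\rceil-1\}$. It plays $t$ rounds on fresh samples with uniform labels, and then one round on its input. The last round is a uniformly chosen round of an i.i.d. sequence, so it is an update with probability at most $\gamma/2$. Its classifier $\mathsf M$ is independent of the input. By Theorem 6.1, the search succeeds with probability at least $1/2-\gamma/2$. If the search succeeds and there is no update, then $\mathsf R(y)=\mathsf M(y)\ne b$. ∎

## 8 Efficient Robust Classifiers from Complexity Collapses

**Theorem 8.1.** *Suppose that a samplable task has a classifier with robust error $\alpha$ at radius $\varepsilon$. For every rational $\delta>0$, the following hold for large $n$, relative to any oracle.*

1. *If P = NP, a polynomial-time classifier has robust error at most $2^{\delta m}\alpha+2^{-m}$ at radius $\varepsilon$.*
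2. *If P = PSPACE, a polynomial-time classifier has robust error at most $(2+\delta)\alpha+2^{-m}$ at radius $\varepsilon$.*

*Proof.* Form a graph with vertices $(b,x)$ of weight $\mu(b,x)=D_b(x)/2$. Join $(0,x)$ to $(1,x')$ when $\mathrm{dist}(x,x')\le2\varepsilon$. By (1), there is a vertex cover $W^*$ of weight $\alpha$. Conversely, any cover $W$ gives a classifier with robust error at most $\mu(W)$: output $0$ on $y$ exactly when some $(0,x)\notin W$ has $\mathrm{dist}(x,y)\le\varepsilon$.

We build $W$ in rounds, using parameters $\lambda>1$ and $\beta\ge1$. Every edge starts with value $\theta=2^{-3m-3}$. The *load* of a vertex is the total value of its edges. Each round has two steps.

1. Add to $W$ every vertex $v$ with load at least $\mu(v)$, and no vertex with load below $\mu(v)/\beta$.
2. Multiply the value of every uncovered edge by $\lambda$.

An edge of value at least $1$ gets covered, so $O(1+m/\log\lambda)$ rounds suffice.

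The load of $v$ grows only while it is below $\mu(v)$. Its final load is therefore at most $\lambda\mu(v)$ plus its initial load. Summing over $W^*$ shows that the total edge value is at most $\lambda\alpha+2^{2m+1}\theta$. Each edge contributes to two loads, so
$$\mu(W)\le2\beta\big(\lambda\alpha+2^{2m+1}\theta\big).$$

For Part 1, take $\beta=2$ and $\lambda=2^{\lfloor\delta m\rfloor-2}$. There are $O(1+1/\delta)$ rounds, which is a constant. Suppose that membership in $W$ after each earlier round is decidable in polynomial time. Then loads and weights are scaled #P functions, and Theorem 4.2 implements the next round in polynomial time. By induction, the final cover is in P. The classifier is then an NP computation, and so is also in P.

For Part 2, take $\beta=1$ and $\lambda=1+\delta/2$. There are $O(m)$ rounds. A recursion of this depth computes all loads exactly in polynomial space. ∎

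**Open Questions.**

1. Without oracles, does PSPACE ⊄ P/poly imply a samplable two-class task in World 2?
2. Can the ratio $1+c$ between the two radii in Theorem 6.1 be made arbitrarily large?
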